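# How Much Network Privacy Can Synthetic Loads Provide? Optimal Rates for Voltage Phasor Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell et al. proposed protecting the admittance matrix of a distribution grid by passing random synthetic loads through the true AC power flow and releasing the voltages without further noise. Their guarantee concerns one load model and degrades linearly with the number $T$ of snapshots. We determine what the best possible load generator can achieve. The generator may keep secret state and correlate its outputs arbitrarily. It must be independent of the network, and its error must be below the standard deviation of the real loads. For feeders with $n$ buses, the optimal worst-case leakage per unit change of admittance is, up to constant factors,

$$\sqrt T\,\exp\!\Big(-\Theta\Big(\frac{\log T}{\log(n/\log T)}\Big)\Big)$$

until $T$ is exponential in $n$. From then on it is $e^{\Theta(n)}$, including at $T=\infty$. Thus, on corpora of polynomial size, no generator improves on independent load noise by more than a constant factor. Nevertheless, one secret random change of load coordinates makes the entire power flow map publishable at a finite budget. The exponential cost disappears if power flow is linearized or if the generator may use the network.

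## I. Introduction

Grid Foundation Models need large collections of physically consistent operating states [4], while utilities regard both their loads and their networks as confidential. Campbell et al. [1] suggested meeting both concerns with one source of randomness. They fit a differentially private (DP) load model, sample it, and solve power flow on the true admittance matrix $Y$. The unpublished load samples then serve as the noise that hides $Y$.

The value of this design depends on how many snapshots it can release. The analysis of a single load model cannot settle that question. A different generator could keep its fitted parameters secret, or reuse noise across days, and so avoid composition over time. We therefore optimize over all generators.

### A. Input Randomness as a Source of Network Privacy

The bound of [1] applies to log-normal loads with fixed power factors. It requires adjacent networks to have the same manifold of reachable voltages, and its $\varepsilon$ grows at least linearly in $T$. The sequel [2] retains these features. Both observe a term in the bound that extra load variance cannot remove. An earlier paper [3] treats Gaussian inputs to a linear graph filter and suggests designing the input covariance for privacy. None of the three gives a lower bound valid for all input laws.

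Budgets that do not depend on $T$ are known when noise is added to the network [5] or to a released function [6], and for samples from an already private model [7]. In the design of [1], the network and the outputs are left untouched. Topology learning [8] supplies attacks, but its guarantees use measured injections or assumptions on their statistics, which a generator is free to violate.

**Table I. Guarantees for network parameters.**

| Work | Physics | Source of privacy | Dependence on $T$ |
|---|---|---|---|
| [3] | linear | Gaussian inputs | upper bound growing with $T$ |
| [1], [2] | AC | log-normal loads, equal manifolds required | upper bound, at least linear |
| [5] | AC | noise on line parameters | none |
| This paper | AC | any load generator | matching bounds for all $T\le\infty$ |

### B. Why the Nonlinearity Matters

The voltage drop across a line is a nonlinear function of the loads behind it. If $O(D)$ customers lie behind the line, the drop can contain the product of $D$ of their loads with amplitude $e^{-O(D)}$. There are roughly $(n/D)^D$ candidate products, and they are nearly orthogonal over a realistic corpus. A generator that does not know the network cannot mask them all. An adversary who knows the relevant product uses it as an instrumental variable for the line's admittance.

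This argument is related to fingerprinting [9], and to the use of top-degree terms in reconstruction attacks [10]. Here we must extract the product from a physical AC network whose inputs are chosen by the defender.

For the opposite direction, we use the fact that changing the network is equivalent to applying a near-identity map to the loads. We build a random map whose law barely changes under composition with any such map. Shavgulidze [11] constructed quasi-invariant measures on diffeomorphism groups. We need explicit likelihood-ratio bounds together with bounded displacement, and we obtain them by a direct construction. Its shrinking domains are borrowed from KAM iteration [12].

### C. Contributions

- **A converse for every generator.** Proposition 1 shows that square-root growth is unavoidable, up to a factor $T^{o(1)}$, at all subexponential corpus sizes.
- **A matching mechanism.** Proposition 2 attains this rate, including the order of the correction in the exponent.
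- **Unlimited release.** Proposition 3 gives an $(\varepsilon,\delta)$ guarantee that is independent of $T$. It needs no load model and no manifold condition.
- **The optimal rate.** Theorem 1 combines these results. Proposition 4 shows that the barrier requires both the nonlinearity and the generator's independence from the network.

## II. System Model

### A. AC Power Flow

A feeder is a connected network on buses $0,\dots,n$ with slack voltage $v_0=1$. Its lines have positive resistance and reactance, and there are no shunts. Let $Y\in\mathbb C^{n\times n}$ be the admittance matrix with the slack removed, and let $Z=Y^{-1}$. The injections are

$$s=F_Y(v):=\operatorname{diag}(v)\,\overline{Y(v-\mathbf 1)}.$$

Write $\|Z\|$ for the largest absolute row sum. We choose units in which $|s_k|\le1$ and consider

$$\mathcal Y_n:=\{Y:\ \|Z\|\le 1/20\}.$$

These feeders stay within 6% of nominal voltage.

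The following lemma is the usual fixed-point argument [13], with conjugates treated as independent variables as in holomorphic embedding [14]. Division is entrywise.

**Lemma 1.** *If $\|Z\|\|\tilde s\|_\infty\le1/5$ and $\|\tilde Z\|\|s\|_\infty\le1/5$, then*

$$u=Z\frac{\tilde s}{\mathbf 1+\tilde u},\qquad \tilde u=\tilde Z\frac{s}{\mathbf 1+u}\tag{1}$$

*has exactly one solution with $\|u\|_\infty,\|\tilde u\|_\infty\le1/3$. This solution depends holomorphically on the data. If $\tilde Z=\bar Z$ and $\tilde s=\bar s$, then $\tilde u=\bar u$, and $v=\mathbf 1+u$ is the only solution of $F_Y(v)=s$ with $\|v-\mathbf 1\|_\infty\le1/3$.*

*Proof.* On the stated ball, the right side of (1) has norm at most $3/10$ and Lipschitz constant at most $9/20$. The iterates starting from zero are holomorphic, converge uniformly, and preserve conjugacy. ∎

We denote this solution by $G_Y(s)$. For $Y\in\mathcal Y_n$ it is defined whenever $\|s\|_\infty\le4$.

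### B. Injection Model

**Assumption 1.** The real injections $\xi_{kt}$, for $k\le n$ and $t\le T$, satisfy $|\xi_{kt}|\le1/2$. Their real parts are independent, each with variance at least $\nu^2>0$.

The truncated log-normal model of [1] has this form if one snapshot is kept from each independently drawn day. Only the converse uses independence and the variance bound.

**Definition 1.** A *generator* is a probability law for an array $(s_{kt})$ with $|s_{kt}|\le1$, chosen without reference to $Y$. It has *distortion $\sigma$* if it can be coupled with $\xi$ so that

$$\frac1{nT}\sum_{k,t}\mathbb E|s_{kt}-\xi_{kt}|^2\le\sigma^2 .\tag{2}$$

For $T=\infty$, we require this of every finite prefix.

Condition (2) bounds a normalized Wasserstein distance between the synthetic and real corpora. It allows mixture models, neural generators, secret parameters, and arbitrary dependence across buses and times.

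We fix $0<\sigma<\nu$, and note that $\nu\le1/2$. This is a weak accuracy requirement: when the variances equal $\nu^2$, always outputting the mean has active-power error $\nu$. The symbols $c,C$ denote positive constants that depend only on $\nu$ and $\sigma$ and may change between occurrences.

## III. Privacy Preliminaries

### A. Threat Model

The utility draws $s$ from a public generator and releases

$$\mathcal M_Y=(G_Y(s_t))_{t\le T}.$$

The generator's random choices stay secret. As in [1], the adversary has unlimited computation and may know the network up to adjacency.

### B. Differential Privacy and Adjacency

Let $\operatorname{dist}(Y,Y')=\sum_e|y_e-y'_e|$, where $y_e$ is the admittance between the pair of buses $e$, and is zero if they are not joined. This is the usual distance for private edge weights [15].

**Definition 2** ([16]). The release is *$(\varepsilon,\delta)$-DP at radius $r$* if

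$$\Pr(\mathcal M_{Y'}\in E)\le e^\varepsilon\Pr(\mathcal M_Y\in E)+\delta$$

for all events $E$ and all $Y,Y'\in\mathcal Y_n$ with $\operatorname{dist}(Y,Y')\le r$.

We impose no condition on voltage manifolds. The Frobenius distance of [1] satisfies

$$\tfrac12\|Y_{\rm full}-Y'_{\rm full}\|_F\le\operatorname{dist}(Y,Y')\le n\|Y_{\rm full}-Y'_{\rm full}\|_F .$$

Our converse therefore holds for Frobenius balls as well, and our mechanisms lose at most a factor $n$ there.

To compare generators by one number, define the *leakage*

$$\mathcal L:=\sup_{Y\ne Y'}\frac{\operatorname{TV}(\mathcal M_Y,\mathcal M_{Y'})}{\operatorname{dist}(Y,Y')}.$$

It is the least constant for which the release is $(0,\mathcal Lr)$-DP at every radius $r$. Let $\mathcal L^\star(n,T)$ be its infimum over generators with distortion $\sigma$.

### C. The Mechanism for Unlimited Release

Identify $\mathbb C^n$ with $\mathbb R^N$, where $N=2n$. For $\lambda\ge0$, let $f_\lambda$ be the truncated Laplace density [17], proportional to $e^{-\lambda|u|}$ on $[-1,1]$. For $k\ge1$, set

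$$\gamma_k=2^{-k-2},\quad R_k=\tfrac32+3\gamma_k,\quad \theta_k=1-\tfrac{\gamma_k}4,\quad S_k=\Big(\frac4{\gamma_k}\Big)^{N},\quad \tau_k=\frac{\sigma4^{-N}\gamma_k}{16}.$$

Note that $S_k=\sum_\mu\theta_k^{|\mu|}$, where $\mu$ ranges over multi-indices in $N$ variables.

**Algorithm 1: Warped voltage release.**

*Phase 1, performed once and without the network.*

1. Draw independent variables $U_{k,i,\mu}\sim f_\lambda$.
2. Define maps $W_k$ with components
$$W_{k,i}(x)=\frac{\tau_k}{NS_k}\sum_\mu U_{k,i,\mu}\,(\theta_kx/R_k)^\mu,\qquad i\le N.$$
3. Keep secret the *warp* $\Phi_U=\lim_{k\to\infty}(\mathrm{id}+W_1)\circ\cdots\circ(\mathrm{id}+W_k)$.

*Phase 2, repeated as often as desired.*

4. Take a base load $\xi_t$ and release $G_Y(\Phi_U(\xi_t))$.

If the base loads come from a DP model, their privacy is preserved by post-processing.

## IV. Privacy Analysis

Let $c_0>0$ be a sufficiently small constant depending on $\nu$ and $\sigma$. For $3\le T\le e^{c_0n}$, define

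$$d=d(n,T):=\Big\lceil\frac{\log T}{\log(n/\log T)}\Big\rceil .\tag{3}$$

Up to a constant factor, $d$ is the degree at which the monomials in the loads begin to outnumber the snapshots.

### A. A Network Change as a Load Change

Let $\mathbb D_\rho\subset\mathbb C^N$ be the open polydisc of radius $\rho$. Let $\mathcal H_\rho$ be the space of bounded holomorphic maps $\mathbb D_\rho\to\mathbb C^N$ that are real on real points, with norm

$$|f|_\rho=\sum_i\sup_{\mathbb D_\rho}|f_i|.$$

**Lemma 2.** *If $Y,Y'\in\mathcal Y_n$ and $\operatorname{dist}(Y,Y')\le r\le1/4$, then there is $h\in\mathcal H_2$ with $|h|_2\le4r$ and*

$$G_{Y'}=G_Y\circ(\mathrm{id}+h)\quad\text{on }[-1,1]^N.\tag{4}$$

Appendix A contains the proof.

### B. The Converse

**Proposition 1.** *Let $3\le T\le e^{c_0n}$. Suppose a generator with distortion $\sigma$ is $(\varepsilon,\delta)$-DP at radius $r$. Then, for every integer $1\le K\le\sqrt{n/\log T}$,*

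$$c\min\{1,Ke^{-Cd}\}\le\delta+\frac{K^3e^{\varepsilon+Cd}}{r^2T}.\tag{5}$$

*This holds even if privacy is required only between radial feeders that have the same topology and differ on $K$ lines.*

Appendix B contains the proof. The essential information that the generator lacks is which customers are supplied through each tested line.

### C. Achievability

**Proposition 2.** *For $3\le T\le e^{c_0n}$, there is a generator that moves every injection by at most $\sigma$ and has*

$$\mathcal L\le278\,\sigma^{-1}\sqrt T\,(3/4)^{\lfloor d/28\rfloor}.$$

The generator, given in Appendix C, adds fresh noise to each snapshot and then applies one secret polynomial map to all of them. The polynomial hides the low-degree part of $h$ in (4), and the fresh noise hides the remainder. Algorithm 1 instead passes each remainder to a further secret map, so it needs no fresh noise.

**Proposition 3.** *The warp of Algorithm 1 is an analytic diffeomorphism of $[-1,1]^N$ onto its image, and it moves every injection by at most $\sigma$. If $\Delta:=2^{35n}r/\sigma\le1/2$, then publishing the entire function $G_Y\circ\Phi_U$ on $[-\frac12,\frac12]^N$ is*

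$$(\lambda\Delta,\ \Delta e^{-\lambda/4})\text{-DP at radius }r.$$

Appendix D contains the proof. Choosing $\lambda=4\log(1/\delta)$ gives $\varepsilon=4\Delta\log(1/\delta)$ for any number of snapshots. The base loads may be public, or even chosen adaptively by the adversary.

### D. The Optimal Rate

**Theorem 1.** *Under Assumption 1, for all sufficiently large $n$,*

$$\sqrt T\,e^{-Cd}\ \le\ \mathcal L^\star(n,T)\ \le\ C\sqrt T\,e^{-cd}\qquad\text{if }3\le T\le e^{c_0n},\tag{6}$$

$$e^{cn}\ \le\ \mathcal L^\star(n,T)\ \le\ e^{Cn}\qquad\text{if }e^{c_0n}<T\le\infty.\tag{7}$$

**Corollary 1.** *Let $3\le T\le e^{c_0n}$. Let $r^\star$ be the supremum of the radii at which some generator with distortion $\sigma$ is $(\varepsilon,\delta)$-DP. Suppose that either $\delta\le e^{-Cd}$, or $\delta\le c$ and $T\le n^{c\log n}$. Then*

$$\frac{c\,\delta\,e^{cd}}{\sqrt T}\le r^\star\le\frac{e^{\varepsilon/2+Cd}}{\sqrt T}.$$

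Appendix E proves both statements. They describe three regimes.

- If $T$ is polynomial in $n$, then $d$ is bounded and $\mathcal L^\star=\Theta(\sqrt T)$. For fixed $\varepsilon$ and fixed small $\delta>0$, the best protected radius is $\Theta(T^{-1/2})$. Independent load noise attains it.
- If $T\to\infty$ and $\log T=o(n)$, then $\mathcal L^\star=T^{1/2-o(1)}$. Shared secret randomness gains a factor $e^{\Theta(d)}$ and no more.
- Beyond exponential size the leakage saturates. The exponential dependence on $n$ in Proposition 3 is therefore necessary, although its base is far from optimized.

A line of a radial feeder in $\mathcal Y_n$ has $|y_e|\ge20$. For large corpora, a ball that contains a switching operation is thus much larger than the radius any generator can protect.

## V. Comparison with Baseline Mechanisms

The following two baselines locate the source of the lower bound.

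**Proposition 4.** *For every $T\le\infty$, distortion $\sigma$ is compatible with:*

*(a) leakage $O(n^2/\sigma)$, if $G_Y$ is replaced by its linearization $\mathbf 1+Z\bar s$;*

*(b) leakage $O(n/\sigma)$ under exact AC power flow, if the generator may depend on $Y$.*

Appendix F contains the proof. By (a), a linearized privacy analysis can be too optimistic by a factor exponential in $n$. Mechanism (b) is network perturbation in the spirit of [5], expressed as a choice of loads. Its voltages still solve power flow exactly on the true network, for loads within $\sigma$ of the requested ones.

A third baseline rounds the loads to a finite grid and reuses one noisy copy of each grid point. By Lemma 5 below, its leakage is at most $(O(1)/\sigma)^{n+1}$. At fixed $\sigma$ this also gives the upper bound in (7), but it produces only finitely many distinct snapshots. Algorithm 1 keeps distinct loads distinct, and its cost is linear in $1/\sigma$.

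## VI. Conclusion

We have determined, up to constants in the exponent, how much network privacy synthetic loads can provide through exact AC power flow. An unlimited corpus can be released at a finite budget. At polynomial corpus sizes, however, every accurate generator that is independent of the network pays the square-root rate. A large corpus with a polynomial budget that does not grow with its size requires a different design, such as one that uses the network in choosing the noise.

These results are worst-case over feeders, and the constants are not intended for numerical use. The $(\varepsilon,\delta)$ converse covers constant $\delta$ only up to quasi-polynomial $T$. The optimal rate when the generator knows the radial topology, but not the impedances, remains open.

## Appendix

### A. Supporting Lemmas

We repeatedly use Cauchy's estimate: for $f\in\mathcal H_\rho$,

$$\sum_j|\partial_jf_i(x)|\le\gamma^{-1}\sup_{\mathbb D_\rho}|f_i|\qquad\text{if }\|x\|_\infty\le\rho-\gamma.\tag{8}$$

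*Proof of Lemma 2.* For $(p,q)\in\mathbb D_2$, solve (1) with the matrices $Z',\overline{Z'}$ and with $s=p+\mathrm iq$, $\tilde s=p-\mathrm iq$. Put $E=Y-Y'$ and

$$H_k=(1+u_k)(\bar E\tilde u)_k,\qquad \tilde H_k=(1+\tilde u_k)(Eu)_k .$$

Let $h$ have components $(H_k+\tilde H_k)/2$ and $(H_k-\tilde H_k)/(2\mathrm i)$. Each is bounded by $\frac49\sum_j|E_{kj}|$. A line affects at most four entries of $E$, so $|h|_2\le4r$.

At a real point of $[-1,1]^N$, the voltage $v=G_{Y'}(s)$ satisfies $F_Y(v)=s+h(s)$. Every entry of this vector has modulus less than 4. Uniqueness in Lemma 1 gives (4). ∎

**Lemma 3 (Moving a perturbation past a warp).** *Let $0<\gamma<\rho$, and let $W,h,b\in\mathcal H_\rho$ have norms at most $\gamma/16$. There is $h^+\in\mathcal H_{\rho-\gamma}$ such that, on $\mathbb D_{\rho-\gamma}$,*

$$(\mathrm{id}+h)\circ(\mathrm{id}+W)=(\mathrm{id}+W+b)\circ(\mathrm{id}+h^+),$$

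$$|h^+|_{\rho-\gamma}\le2|h-b|_\rho+\tfrac4\gamma|h|_\rho|W|_\rho .$$

*Proof.* The identity says that $h^+$ is a fixed point of

$$\mathcal Tf=W+h\circ(\mathrm{id}+W)-(W+b)\circ(\mathrm{id}+f).$$

On the ball $|f|_{\rho-\gamma}\le\gamma/2$, all arguments lie in $\mathbb D_{\rho-\gamma/2}$. By (8), $\mathcal T$ has Lipschitz constant at most $\frac2\gamma|W+b|_\rho\le\frac14$ there. Also,

$$|\mathcal T0|_{\rho-\gamma}\le|h-b|_\rho+\tfrac2\gamma|h|_\rho|W|_\rho\le\gamma/4 .$$

Thus $\mathcal T$ is a contraction of the ball into itself, and its fixed point has norm at most $2|\mathcal T0|_{\rho-\gamma}$. ∎

**Lemma 4 (Adaptive shifts).** *Let $U_1,U_2,\dots$ be independent elements of $\Omega=[-1,1]^{\mathbb N}$, each with independent coordinates of density $f_\lambda$. Let $a_k$ be a measurable function of $U_1,\dots,U_{k-1}$ with $\|a_k\|_1\le\Delta_k$, where the constants $\Delta_k$ sum to at most $\Delta\le1/2$. Put $U'_k=U_k+a_k$. Then, for measurable $E\subset\Omega^{\mathbb N}$,*

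$$\Pr(U'\in E)\le e^{\lambda\Delta}\Pr(U\in E),\qquad \Pr(U'\notin\Omega^{\mathbb N})\le\Delta e^{-\lambda/4}.$$

*Proof.* On $[-1,1]$ we have $f_\lambda(u-a)\le e^{\lambda|a|}f_\lambda(u)$. Hence a fixed shift $a$ of one block multiplies the probability of a subset of $\Omega$ by at most $e^{\lambda\|a\|_1}$. This holds for cylinder sets, and then for all measurable sets by the monotone class theorem.

The blocks $U'_1,\dots,U'_{k-1}$ determine $U_1,\dots,U_{k-1}$ recursively, so they determine $a_k$. Successive conditioning proves the first bound for events that depend on finitely many blocks. The monotone class theorem extends it to all events.

A coordinate shifted by $a$, with $|a|\le1/2$, leaves $[-1,1]$ with probability at most $|a|f_\lambda(1/2)$. Moreover,

$$f_\lambda(1/2)=\frac{\lambda}{4\sinh(\lambda/2)}\le e^{-\lambda/4},$$

with value $1/2$ at $\lambda=0$. A union bound proves the second claim. ∎

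Call $J$ a *jitter of size $\sigma$* if its real coordinates are independent, with density $\frac2\sigma\cos^2(\pi x/\sigma)$ on $[-\sigma/2,\sigma/2]$.

**Lemma 5 (Fresh noise).** *In any dimension $N$, let $X_t=\xi_t+J_t$, where $\xi_t\in[-\frac12,\frac12]^N$ and the $J_t$ are jitters of size $\sigma\le1/2$, independent of each other and of $\xi$. If $f\in\mathcal H_{5/4}$, then*

$$\operatorname{TV}\big((X_t+f(X_t))_{t\le T},\,(X_t)_{t\le T}\big)\le6\sqrt T\,|f|_{5/4}/\sigma .$$

*Proof.* Put $b=|f|_{5/4}$. We may assume $b\le1/8$, since otherwise the bound exceeds one. Condition on $\xi$.

By (8), $\sum_{i,j}|\partial_jf_i|\le4b\le1/2$ on $[-1,1]^N$. For $0\le\theta\le1$, the map $g_\theta=\mathrm{id}+\theta f$ is therefore injective on this cube. Its image contains $[-\frac34,\frac34]^N$ by the contraction principle, and the entries of $(Dg_\theta)^{-1}$ have modulus at most 2.

Let $\psi$ be the square root of the density of $X_t$. It is Lipschitz, and $\|\partial_i\psi\|_{L^2}=\pi/\sigma$. The square root of the density of $g_\theta^{-1}(X_t)$ is $\psi_\theta=(\psi\circ g_\theta)\sqrt{\det Dg_\theta}$, and

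$$\partial_\theta\psi_\theta=\sum_if_i\,(\partial_i\psi\circ g_\theta)\sqrt{\det Dg_\theta}+\tfrac12\operatorname{tr}\!\big(Df\,(Dg_\theta)^{-1}\big)\psi_\theta .$$

This derivative has $L^2$ norm at most $\pi b/\sigma+4b\le6b/\sigma$. Hence $\|\psi_1-\psi_0\|_{L^2}\le6b/\sigma$.

Squared distances between root densities are subadditive over products, and such a distance bounds total variation. Applying $g_1$ to both samples completes the proof. ∎

### B. Proof of Proposition 1

We choose a random pair of adjacent feeders and construct a test between them. Set

$$\beta=\nu-\sigma,\quad \kappa=\beta\nu/8,\quad D=8d,\quad m=\lceil4D/\kappa\rceil,\quad g=\Big\lfloor\frac n{2Km}\Big\rfloor,\quad \eta=\frac1{40(m+2)}.$$

Then $m\le Cd\le2C\log T$. For small $c_0$, this gives $g\ge(n/\log T)^{1/4}$. By (3),

$$g^D\ge T^2.\tag{9}$$

*Step 1: The feeders.* Fix a coupling that satisfies (2). Call the $Kmg$ buses with the smallest mean squared error *customers*. Their average squared error is at most $\sigma^2$. Divide them into $K$ blocks, each consisting of $m$ groups $B_1,\dots,B_m$ of size $g$. Give each block two further buses, $a$ and $b$.

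Independently for each block, and independently of the loads, draw:

- a uniform customer $j_i\in B_i$ and a uniform sign $\alpha_i\in\{\pm1\}$, for each $i\le m$;
- a uniform point $\omega\in[\frac14,\frac12]^4$.

Put $z=\eta(\omega_1+\mathrm i\omega_2)$ and $z_0=\eta(\omega_3+\mathrm i\omega_4)$. Join $a$ to $b$ with impedance $z$. Using impedance $z_0$, join $a$ to the slack, join $j_i$ to $b$ whenever $\alpha_i=1$, and join all other customers of the block to the slack. Join unused buses to the slack with impedance $\eta(1+\mathrm i)/2$.

This defines a radial feeder $Y$. Obtain $Y^+$ by adding the real number $r/K$ to the admittance of each of the $K$ lines $ab$. This decreases the modulus of their impedances and keeps their resistances and reactances positive.

In a tree, $Z_{kl}$ is the impedance shared by the paths from $k$ and $l$ to the slack. The absolute row sums within a block are therefore at most

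$$(2m+4)\max\{|z|,|z_0|\}.\tag{10}$$

Thus $Y,Y^+\in\mathcal Y_n$, and $\operatorname{dist}(Y,Y^+)=r$.

*Step 2: The instruments.* The adversary computes $\hat s_t=F_{Y^+}(v_t)$. Under either feeder, $\hat s_{jt}=s_{jt}$ for every customer $j$. At bus $a$,

$$\hat s_{at}=\begin{cases}s_{at}&\text{under }Y^+,\\ s_{at}+(r/K)\phi_t&\text{under }Y,\end{cases}\qquad \phi_t:=v_{at}\overline{(v_{at}-v_{bt})},\tag{11}$$

where $\phi_t$ is evaluated at $v_t=G_Y(s_t)$.

Let $x_{jt}$ be $\operatorname{Re}\xi_{jt}$, standardized to mean zero and variance one, so that $|x_{jt}|\le1/\nu$. The adversary does not observe $x$. It instead samples the customers' $x$ from its conditional law, under the coupling, given the customers' $s$. The resulting pair has the original joint law. From now on, $x$ denotes this sample. Its entries are independent, and $(s,x)$ is independent of the choices made in Step 1.

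For each block, define

$$w_{it}=\frac1g\sum_{j\in B_i}x_{jt}s_{jt}.$$

Then $|w_{it}|\le1/\nu$. By Cauchy–Schwarz,

$$\mathbb E[x_{jt}\operatorname{Re}s_{jt}]\ge\nu-(\mathbb E|s_{jt}-\xi_{jt}|^2)^{1/2}.$$

The average of $\mathbb E\operatorname{Re}w_{it}$ over blocks, groups and times is therefore at least $\beta$.

Call a group *good at time $t$* if $\operatorname{Re}w_{it}\ge\beta/2$. The expected fraction of good groups is at least $\beta\nu/2=4\kappa$. Next, call:

- a time good for a block if at least $\kappa m$ of the block's groups are good at that time;
- a block good if at least $\kappa T$ times are good for it;
- the pair $(s,x)$ good if at least $\kappa K$ blocks are good.

Every random variable $X\in[0,1]$ satisfies $\Pr(X\ge\kappa)\ge\mathbb EX-\kappa$. Three applications show that $(s,x)$ is good with probability at least $\kappa$.

At a good time, at least $4D$ groups are good, and their $w_{it}$ have arguments in $(-\pi/2,\pi/2)$. By a fixed rule, select a set $I_t$ of $D$ of them whose arguments lie in an arc of length $\pi/4$. Put

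$$\Gamma_t=\Big(\prod_{i\in I_t}\bar w_{it}\Big)\sum_{i\in I_t}\frac{w_{it}}{\bar w_{it}}.$$

The summands are unit numbers in an arc of length $\pi/2$, so

$$|\Gamma_t|\ge(\beta/2)^DD/\sqrt2 .\tag{12}$$

Define the instrument

$$\chi_t=\frac{\bar\Gamma_t}{|\Gamma_t|}\prod_{i\in I_t}\alpha_ix_{j_it}$$

at good times, and set $\chi_t=0$ otherwise. For each block, the adversary computes $A=T^{-1}\sum_t\chi_t\hat s_{at}$. By (11), $A=A^0$ under $Y^+$ and $A=A^0+(r/K)Q$ under $Y$, where

$$A^0=\frac1T\sum_t\chi_ts_{at},\qquad Q=\frac1T\sum_t\chi_t\phi_t .$$

*Step 3: The noise $A^0$ is small.* Put $\rho_{itt'}=g^{-1}\sum_{j\in B_i}x_{jt}x_{jt'}$, and condition on $(s,x)$. The average of $\chi_t\bar\chi_{t'}$ over $(j,\alpha)$ vanishes unless both times are good and $I_t=I_{t'}$. In that case its modulus is $\prod_{i\in I_t}|\rho_{itt'}|$. Since $|s_{at}|\le1$,

$$\mathbb E|A^0|^2\le\frac1{T^2}\sum_{t,t'}\sum_{|I|=D}\mathbb E\prod_{i\in I}|\rho_{itt'}| .$$

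Different groups are independent. Also, $\mathbb E|\rho_{itt}|=1$, and $\mathbb E|\rho_{itt'}|\le g^{-1/2}$ for $t\ne t'$. By (9),

$$\mathbb E|A^0|^2\le2^m(T^{-1}+g^{-D/2})\le2^{m+1}/T.\tag{13}$$

*Step 4: One Taylor coefficient of the signal is large.* Fix $(s,x)$ and a good block. Allow $\omega$ to be complex, and replace the conjugate impedances in (1) by

$$\tilde z=\eta(\omega_1-\mathrm i\omega_2),\qquad \tilde z_0=\eta(\omega_3-\mathrm i\omega_4).$$

By (10) and Lemma 1, $\phi_t=(1+u_a)(\tilde u_a-\tilde u_b)$ is holomorphic for $\|\omega\|_\infty<2$, with modulus at most one. Hence $Q$ and

$$\varphi(\omega):=\mathbb E_{j,\alpha}Q$$

are holomorphic there, and bounded by $M:=\nu^{-D}$.

Set $z_0=\tilde z_0=0$. Then $u_a=\tilde u_a=0$, and (1) reduces to

$$u_b=\frac{z\bar\Sigma_t}{1+\tilde u_b},\qquad \tilde u_b=\frac{\tilde z\Sigma_t}{1+u_b},\qquad \Sigma_t=s_{bt}+\sum_{i\le m}\frac{1+\alpha_i}2s_{j_it}.$$

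The part of $\phi_t=-\tilde u_b$ that is linear in $\tilde z$ is $-\tilde z\Sigma_t/(1+z\bar\Sigma_t)$. As $D$ is even, the coefficient of $\tilde zz^{D-1}$ in $\phi_t$ is $\Sigma_t\bar\Sigma_t^{D-1}$.

Expand this product, multiply it by $\prod_{i\in I_t}\alpha_i$, and average over the signs. A term survives only if it involves every index in $I_t$. There are $D$ factors, so each index then occurs exactly once. The result is

$$2^{-D}(D-1)!\sum_{i\in I_t}s_{j_it}\prod_{l\in I_t\setminus\{i\}}\bar s_{j_lt}.$$

Multiplying by $\prod_{i\in I_t}x_{j_it}$ and averaging over $j$ gives $2^{-D}(D-1)!\,\Gamma_t$. The phase factor in $\chi_t$ makes every good time contribute positively. By (12), the coefficient of $\tilde zz^{D-1}$ in $\varphi$ is at least $\kappa D!\,(\beta/4)^D/\sqrt2$.

The region $|z|,|\tilde z|,|z_0|,|\tilde z_0|\le\eta$ lies within $\|\omega\|_\infty\le1$. Cauchy's inequality, together with $D!\ge(D/e)^D$ and $D\eta\ge c$, yields

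$$\sup_{\|\omega\|_\infty\le1}|\varphi|\ge\kappa D!\,(\eta\beta/4)^D/\sqrt2\ge e^{-Cd}.\tag{14}$$

*Step 5: Return to physical impedances.* We use the two-constants theorem [18, Sec. 4.3] in the following form. There is an absolute constant $\vartheta\in(0,1)$ such that every holomorphic $f$ bounded by $M$ on $|w|<2$ satisfies

$$\sup_{|w|\le1}|f|\le M^{1-\vartheta}\Big(\sup_{[1/4,1/2]}|f|\Big)^{\vartheta}.$$

Apply it in each of the four variables. Since $M\le e^{Cd}$, (14) implies that the maximum of $|\varphi|$ on $[\frac14,\frac12]^4$ is at least $e^{-Cd}$.

By Cauchy's estimate, $\varphi$ has Lipschitz constant at most $M$ on this box, in the maximum norm. So $|\varphi|$ is at least half its maximum on a sub-box of side $e^{-Cd}$. Consequently,

$$\mathbb E_{j,\alpha,\omega}|Q|\ge\mathbb E_\omega|\varphi|\ge2q_0,\qquad q_0:=e^{-Cd},$$

uniformly over $(s,x)$ and good blocks. As $|Q|\le M$, we obtain

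$$\Pr(|Q|\ge q_0\mid s,x)\ge q_0/M .$$

*Step 6: The test.* Blocks meet only at the slack, so their values of $Q$ are independent given $(s,x)$. Some block therefore has $|Q|\ge q_0$ with probability at least

$$p_1:=\kappa\big(1-e^{-\kappa Kq_0/M}\big)\ge c\min\{1,Ke^{-Cd}\}.$$

By (13), Markov's inequality and a union bound, some block has $|A^0|\ge rq_0/(2K)$ with probability at most

$$p_0:=\frac{2^{m+3}K^3}{q_0^2r^2T}\le\frac{K^3e^{Cd}}{r^2T}.$$

The test accepts if $|A|\ge rq_0/(2K)$ in some block. Averaged over Step 1, it accepts with probability at most $p_0$ under $Y^+$, and at least $p_1-p_0$ under $Y$.

For every outcome of Step 1, the test is a randomized function of the release, so the DP inequality applies to it. Averaging gives $p_1-p_0\le e^\varepsilon p_0+\delta$, which implies (5). ∎

### C. Proof of Proposition 2

Let $X_t=\xi_t+J_t$ be as in Lemma 5. Put $\ell=\lfloor d/28\rfloor$ and $r=\operatorname{dist}(Y,Y')$.

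If $\ell=0$, use $s_t=X_t$. Lemmas 2 and 5 bound the total variation by $24\sqrt T\,r/\sigma$ when $r\le1/4$. For larger $r$ this bound is trivial.

Suppose now that $\ell\ge1$. Set $P=\binom{N+\ell}\ell$ and $\tau=\sigma(3/4)^\ell/64$. Draw independent uniform variables $U_{i,\mu}\in[-1,1]$, and define

$$W_{U,i}(x)=\frac\tau{NP}\sum_{|\mu|\le\ell}U_{i,\mu}(x/2)^\mu,\qquad s_t=X_t+W_U(X_t).$$

Then $|W_U|_2\le\tau$, and each injection moves by at most $\sigma/\sqrt2+\tau\le\sigma$. We claim that

$$\operatorname{TV}(\mathcal M_Y,\mathcal M_{Y'})\le\frac r\sigma\Big(128NP^2(4/3)^\ell+150\sqrt T(3/4)^\ell\Big).\tag{15}$$

The right side exceeds one if $r>2^{-10}$, so assume $r\le2^{-10}$.

Let $b$ be the Taylor polynomial of total degree $\ell$ of the map $h$ in Lemma 2. Every homogeneous part of $h$ has norm at most $4r$ on $\mathbb D_2$. Therefore

$$|b|_{3/2}\le16r,\qquad |h-b|_{3/2}\le12r(3/4)^\ell .$$

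By Cauchy's inequality, $W_U+b=W_{U+a}$ for a deterministic vector $a$ with $\|a\|_1\le4rNP^2/\tau$.

Lemma 3, with $\rho=3/2$ and $\gamma=1/4$, gives a map $h^+$ that depends on $U$ but not on $X$. It satisfies $|h^+|_{5/4}\le25r(3/4)^\ell$ and

$$G_{Y'}(s_t)=G_Y\circ(\mathrm{id}+W_{U+a})\big(X_t+h^+(X_t)\big).$$

Thus $\mathcal M_{Y'}$ and $\mathcal M_Y$ are the same function of $(U+a,X+h^+(X))$ and $(U,X)$, respectively. By Lemma 5, applied conditionally on $U$, removing $h^+$ costs at most the second term of (15). Removing the shift $a$ then costs at most $\|a\|_1/2$, which is bounded by the first term. This proves (15).

It remains to compare the two terms. Write $\Lambda=\log(n/\log T)$, which is at least 9 for small $c_0$. Since $d\ge28$, we have

$$d/56\le\ell\le d/28,\qquad \log T\le d\Lambda\le2\log T .$$

Hence $n/\ell\le56\Lambda e^\Lambda$, and $N\le P\le(3en/\ell)^\ell\le e^{2\ell\Lambda}$. It follows that

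$$NP^2(4/3)^{2\ell}\le e^{7\ell\Lambda}\le\sqrt T.$$

Substituting in (15) proves the proposition. ∎

### D. Proof of Proposition 3

*Step 1: The warp exists.* For every admissible $U$, we have $|W_k|_{R_k}\le\tau_k$, and $\sum_k\tau_k=\sigma4^{-N}/64$. By (8), $W_k$ is $4\tau_k$-Lipschitz on $\mathbb D_{5/4}$ in the maximum norm.

Let $\Psi_k=(\mathrm{id}+W_1)\circ\cdots\circ(\mathrm{id}+W_k)$. Starting from $\mathbb D_{9/8}$, all intermediate points stay in $\mathbb D_{5/4}$, and

$$\|\Psi_{k+1}-\Psi_k\|_\infty\le\tau_{k+1}\prod_j(1+4\tau_j)\le2\tau_{k+1}.$$

So $\Psi_k$ converges uniformly on $\mathbb D_{9/8}$ to a holomorphic map $\Phi_U$. Its displacement is at most $\sum_k\tau_k\le\sigma$. The map $\Phi_U-\mathrm{id}$ has Lipschitz constant at most $\prod_j(1+4\tau_j)-1\le\sigma<1$. Hence $\Phi_U$ is a diffeomorphism onto its image.

*Step 2: Passing the network change through the layers.* Put

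$$\rho_k=\tfrac32+2^{-k-1},\qquad b_k=4r(\sigma4^{-N-1})^k,\qquad \Delta_k=NS_k^2b_{k-1}/\tau_k .$$

Then $\rho_0=2$, $\rho_{k-1}=R_k+\gamma_k$, and $\rho_k=R_k-\gamma_k$. Direct substitution gives

$$\Delta_1=2^9N2^{12N}r/\sigma,\qquad \Delta_{k+1}/\Delta_k=\sigma/2 .$$

Thus $\sum_k\Delta_k\le2^{11}n2^{24n}r/\sigma\le\Delta\le1/2$. In particular, $b_{k-1}\le\tau_k\le\gamma_k/16$.

Let $h_0=h$ be the map in Lemma 2, so that $|h_0|_{\rho_0}\le b_0$. Suppose $|h_{k-1}|_{\rho_{k-1}}\le b_{k-1}$. Apply Lemma 3 with $\rho=R_k$, $\gamma=\gamma_k$, $W=W_k$, and $h=b=h_{k-1}$. With $W'_k:=W_k+h_{k-1}$, it gives $h_k$ such that

$$(\mathrm{id}+h_{k-1})\circ(\mathrm{id}+W_k)=(\mathrm{id}+W'_k)\circ(\mathrm{id}+h_k),$$

$$|h_k|_{\rho_k}\le4\tau_kb_{k-1}/\gamma_k=b_k .$$

As a limit of contraction iterates, $h_k$ is a measurable function of the first $k$ layers of $U$. Define $\Psi'_k$ from the $W'_j$ in the same way as $\Psi_k$. Since $\mathrm{id}+W_k$ maps $\mathbb D_{\rho_k}$ into $\mathbb D_{\rho_{k-1}}$, induction gives

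$$(\mathrm{id}+h_0)\circ\Psi_k=\Psi'_k\circ(\mathrm{id}+h_k)\quad\text{on }\mathbb D_{\rho_k}.\tag{16}$$

*Step 3: The change in the secret coefficients.* The map $W'_k$ has the form of $W_k$ with coefficients $U'_k=U_k+a_k$, where $a_k$ depends only on earlier layers. Since $\rho_{k-1}\le2$, we have $R_k/\rho_{k-1}\le1-\gamma_k/2\le\theta_k^2$. Cauchy's inequality therefore gives

$$|a_{k,i,\mu}|\le\frac{NS_k}{\tau_k}\Big(\frac{R_k}{\theta_k\rho_{k-1}}\Big)^{|\mu|}\sup|h_{k-1,i}|\le\frac{NS_k}{\tau_k}\,\theta_k^{|\mu|}\sup|h_{k-1,i}|,$$

with suprema over $\mathbb D_{\rho_{k-1}}$. Summing over $i$ and $\mu$ yields $\|a_k\|_1\le\Delta_k$, so Lemma 4 applies.

*Step 4: Privacy.* Suppose all coordinates of $U'$ lie in $[-1,1]$. Then Step 1 applies to $U'$. Since $b_k\to0$, the limit of (16) is $(\mathrm{id}+h_0)\circ\Phi_U=\Phi_{U'}$ on $[-\frac12,\frac12]^N$. By (4),

$$G_{Y'}\circ\Phi_U=G_Y\circ\Phi_{U'}$$

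on that cube. For every measurable set $E$ of continuous functions, Lemma 4 now gives

$$\Pr(G_{Y'}\circ\Phi_U\in E)\le e^{\lambda\Delta}\Pr(G_Y\circ\Phi_U\in E)+\Delta e^{-\lambda/4}.\qquad∎$$

### E. Proofs of Theorem 1 and Corollary 1

Proposition 2 gives the upper bound in (6). Proposition 3 with $\lambda=0$ bounds the total variation by $\Delta$ when $\Delta\le1/2$, and hence by $2\Delta$ in all cases. This gives the upper bound in (7).

For the lower bound in (6), apply (5) with $K=1$, $\varepsilon=0$ and $\delta=\mathcal Lr$. Using the constants of (5), choose $r^2=2e^{2Cd}/(cT)$. Then $\mathcal Lr\ge ce^{-Cd}/2$, which gives the claim after enlarging $C$.

For $T>e^{c_0n}$, retain only the $T_0=\lfloor e^{c_0n}\rfloor$ times with the smallest mean squared error. If $T=\infty$, retain the first $T_0$. The retained corpus has distortion $\sigma$, and discarding snapshots cannot increase leakage. Moreover,

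$$d(n,T_0)\le1+\frac{c_0n}{\log(1/c_0)}.$$

Decreasing $c_0$ does not affect the constant $C$ in (6), so we may assume $C/\log(1/c_0)\le1/4$. Then (6) gives $\mathcal L^\star\ge\frac12e^{-C}e^{c_0n/4}$, which proves (7) for large $n$.

In Corollary 1, the lower bound follows from Proposition 2 by taking $r=\delta/\mathcal L$. For the upper bound when $\delta\le e^{-Cd}$, use (5) with $K=1$, taking the corollary's constant $C$ large enough.

If instead $T\le n^{c_1\log n}$ with $c_1$ small, then $n$ is large because $T\ge3$, and $d\le1+2c_1\log n$. Hence $K=\lceil e^{Cd}\rceil$ is admissible in (5), and the left side of (5) equals $c$. For $\delta\le c/2$, rearranging gives the claim. ∎

### F. Proof of Proposition 4

(a) Draw one complex $n\times n$ matrix $W$ whose $2n^2$ real coordinates form a jitter of size $\sigma/n$. Use $s_t=(I+W)\xi_t$, which moves every injection by at most $\sigma$.

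Under the linearized map, replacing $Y$ by $Y'$ is equivalent to replacing $W$ by $W+X(I+W)$, where $\bar X=(Y-Y')Z'$. The entries of $X$ have total modulus at most $r/5$, where $r=\operatorname{dist}(Y,Y')$. In real coordinates, the map $f(W)=X(I+W)$ therefore has $|f|_{5/4}=O(nr)$. Lemma 5, applied to the single sample $W$, bounds the total variation by $O(n^2r/\sigma)$.

(b) Draw one complex matrix $W$ with independent real coordinates, uniform on $[-\sigma/(2n),\sigma/(2n)]$. Then $\|W\|\le\sigma$ and $\|(Y+W)^{-1}\|\le1/19$. Lemma 1 does not require symmetry, so it defines $v_t=G_{Y+W}(\xi_t)$.

Use the loads $s_t=F_Y(v_t)$. They satisfy $\|s_t-\xi_t\|_\infty\le\frac49\sigma$, and $G_Y(s_t)=v_t$ by uniqueness. The release depends on $Y$ only through $Y+W$. Replacing $Y$ by $Y'$ shifts the real coordinates of this matrix by at most $4\sqrt2\,r$ in $\ell_1$. The total variation is therefore at most $6nr/\sigma$. ∎
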